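# A short proof of the oracle property of Cover, with the tuning conditions it requires

Claude

*Autonomous unpublished manuscript*

Huang and Lee (2016) state that, for Gaussian data in fixed dimension and under a uniqueness assumption on the local minimizer, their covariance estimator *Cover* reproduces the oracle maximum likelihood eigenvalues with probability tending to one. This paper first gives a short proof of the property under two rate conditions on the tuning parameters. The proof expands one square and uses no subgradient conditions. Second, it shows that the rate conditions, which the published statement omits, are necessary under the published hypotheses. That statement is false as printed: it fails for fixed tuning parameters whenever an eigenvalue is repeated. The short proof covers every case in which it is true.

Keywords and phrases: Eigenvalue multiplicity, Fused penalty, Oracle property, Truncated $L_1$ penalty.

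## 1. INTRODUCTION

When a Gaussian covariance matrix has repeated eigenvalues with known multiplicities, maximum likelihood estimates them by averaging the sample eigenvalues in blocks (Anderson, 1963). The multiplicities are rarely known, so several methods let a penalty choose the blocks. The penalty may be a truncated $L_1$ function of adjacent gaps (Huang and Lee, 2016), a contrast of the log-eigenvalues (Tyler and Yi, 2020), or a sum over all pairwise gaps (Szwagier et al., 2025). Related penalties group the coefficients of a regression (e.g., Shen and Huang, 2010; Ke et al., 2015).

This paper concerns Theorem 1 of Huang and Lee (2016), which asserts that their estimator *Cover* equals the block averages with probability tending to one. Their plan is to show that the block averages form a local minimizer and then invoke an assumed uniqueness. To carry it out they pass to successive differences, describe local minimizers by a subgradient system, identify the block averages with a restricted least squares solution, and check the system. We know of no other proof. The closest related result is that of Ke et al. (2015, Theorem 3.1 of the preprint), who prove local minimality of the oracle estimate for fused concave penalties in regression.

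We keep the plan of Huang and Lee and replace those four steps by one inequality. The residuals sum to zero on each block, so a perturbation can improve the fit only by varying within blocks, and the penalty charges for exactly this variation. Comparing values of a criterion directly is a familiar device in penalized regression (e.g., Fan and Li, 2001; Ke et al., 2015; Shin and Park, 2026), and no novelty is claimed for the device itself.

The statement also needs a correction. As printed, it asks only that the slope of the penalty be positive, whereas the slope must dominate the sampling error. We therefore add two rate conditions, and prove that under the original hypotheses they are equivalent to the conclusion. No valid case of the original theorem is lost.

Section 2 defines the estimator and gives the short proof. Section 3 contains the counterexample and the converse, and Section 4 concludes.

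## 2. THE ORACLE PROPERTY: A SHORT PROOF

Let $Y_1,\ldots,Y_n$ be independent $N(0,\Sigma)$ vectors, where $\Sigma$ is a fixed $p\times p$ positive-definite matrix and $n\ge p$. Write $Y=(Y_1,\ldots,Y_n)'$, which has rank $p$ almost surely, and $S=Y'Y/n$. The vectors $\lambda$ and $\tilde\lambda$ list the eigenvalues of $\Sigma$ and $S$ in decreasing order. The Euclidean, $L_1$ and Frobenius norms are written $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$.

### 2.1 The Cover criterion

Let $Y=\tilde U\tilde D\tilde V'$ be a singular value decomposition. Given nonrandom $\tau_1,\tau_2>0$, which may depend on $n$, *Cover* minimizes

$$\|\tilde U\tilde D^2\tilde V'-UD^2V'\|_F^2+\tau_1\sum_{k=1}^{p-1}\min\left(\frac{|d_k^2-d_{k+1}^2|}{\tau_2},1\right)\tag{1}$$

subject to $U'U=V'V=I_p$ and $D=\operatorname{diag}(d_1,\ldots,d_p)$ with $d_1\ge\cdots\ge d_p\ge0$. The estimated eigenvalues are $\hat\lambda_k=\hat d_k^2/n$.

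As Huang and Lee observe, $U=\tilde U$ and $V=\tilde V$ are optimal for each $D$. This follows on expanding the square, since $\operatorname{tr}(A'B)\le\sum_k\sigma_k(A)\sigma_k(B)$ for decreasingly ordered singular values $\sigma_k$ (von Neumann, 1937). Put $x_k=d_k^2/n$ and divide (1) by $n^2$. Then $\hat\lambda$ minimizes

$$F(x)=\|\tilde\lambda-x\|^2+a\sum_{k=1}^{p-1}\min(|x_k-x_{k+1}|,b),\qquad a=\frac{\tau_1}{n\tau_2},\quad b=\frac{\tau_2}{n},\tag{2}$$

over $C=\{x:x_1\ge\cdots\ge x_p\ge0\}$. A minimizer exists because $F$ is continuous and coercive. Up to the factor $n^2$ and an invertible linear change of variables, $F$ is the function (5) of Huang and Lee (2016), so their local minimizers correspond. Local minimizers are taken relative to $C$ unless stated otherwise.

### 2.2 The computed estimate

Theorems 1 and 2 use only that $\hat\lambda$ is almost surely a local minimizer of $F$. This subsection, which their proofs do not need, checks the same property for the converged output of the *Cover* algorithm. Both theorems therefore apply to that output as well.

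For $A\subseteq\{1,\ldots,p-1\}$, let $F_A$ be the strictly convex function obtained from (2) by replacing the $k$th minimum with $b$ if $k\in A$, and with $|x_k-x_{k+1}|$ otherwise. The algorithm stops at a point $x$ that minimizes $F_A$ over $C$ for $A=\{k:x_k-x_{k+1}\ge b\}$. If no gap of $x$ equals $b$, then $F=F_A$ near $x$, so $x$ is a local minimizer of $F$.

A gap equal to $b$ has probability zero. To see this, fix $A$ and $k\in A$, and let $\omega_k=(1,\ldots,1,0,\ldots,0)'$ have $k$ ones. If $x_k-x_{k+1}=b$, then by convexity $x$ still minimizes $F_A$ when the constraint $x_k\ge x_{k+1}$ is dropped. In this relaxed problem, adding $t\omega_k$ to $\tilde\lambda$ adds $t\omega_k$ to the minimizer, so its $k$th gap equals $b$ for just one $t$. By Fubini's theorem the exceptional values of $\tilde\lambda$ form a Lebesgue null set, and $\tilde\lambda$ has a density (Muirhead, 1982, Section 3.2).

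### 2.3 The theorem and its proof

Let $\zeta_1>\cdots>\zeta_J$ be the distinct eigenvalues of $\Sigma$. Call $\Omega_j=\{k:\lambda_k=\zeta_j\}$ the $j$th *block*, and let $m_j$ be its size. The oracle maximum likelihood estimate $\hat\lambda^{(\mathrm{ml})}$, abbreviated to $\mu$, is

$$\mu_k=\frac1{m_j}\sum_{i\in\Omega_j}\tilde\lambda_i,\qquad k\in\Omega_j.$$

It lies in $C$. Its *jumps* are the $J-1$ differences $\mu_k-\mu_{k+1}$ between consecutive blocks. Put $\gamma=\min_{j<J}(\zeta_j-\zeta_{j+1})$, with $\gamma=\infty$ if $J=1$. (The original prints these differences with the opposite sign, an evident misprint.) Besides $a,b>0$, the hypotheses of Huang and Lee are:

**(H)** $b<\gamma$ for all large $n$, and with probability tending to one $F$ has only one local minimizer.

**Theorem 1.** *Let $p$ be fixed and assume (H). Suppose that*

*(i) $\sqrt n\,a\to\infty$, unless $J=p$;*

*(ii) $\sqrt n\,(\gamma-b)\to\infty$, unless $J=1$.*

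*Then $P(\hat\lambda=\hat\lambda^{(\mathrm{ml})})\to1$ as $n\to\infty$.*

*Proof.* Each entry of $S-\Sigma$ has mean zero and variance $O(1/n)$, so $\varepsilon=\|S-\Sigma\|_F=O_P(n^{-1/2})$. Weyl's inequality states that $|\tilde\lambda_k-\lambda_k|\le\varepsilon$ for all $k$, and averaging gives $|\mu_k-\lambda_k|\le\varepsilon$. Thus every jump of $\mu$ is at least $\gamma-2\varepsilon$. The residual $r=\tilde\lambda-\mu$ satisfies $\|r\|_1\le2p\varepsilon$, and it vanishes if $J=p$. By (i) and (ii), with probability tending to one,

$$2\|r\|_1\le a\quad\text{and every jump of }\mu\text{ exceeds }b.\tag{3}$$

Assume (3), and move from $\mu$ to $\mu+h$ with $h$ small. The minima in (2) between blocks stay equal to $b$. Those within blocks rise from $0$ to $|h_k-h_{k+1}|$; call their sum $T$. Hence

$$F(\mu+h)-F(\mu)=\|h\|^2-2r'h+aT.$$

Since $r$ sums to zero on each block, $r'h$ is unchanged if on each block we subtract from $h$ its first entry there. All entries are then at most $T$ in absolute value, so

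$$2r'h\le2\|r\|_1T\le aT.$$

Thus $\mu$ is a local minimizer of $F$. So is $\hat\lambda$, and by (H) they coincide with probability tending to one. □

REMARK: the proof does not require $\mu+h\in C$. Theorem 1 therefore also holds for the minimizer of (1) if uniqueness in (H) is understood over $\mathbb R^p$. In that case $\mu$ is the only global minimizer over $\mathbb R^p$, hence also over $C$.

## 3. THE RATE CONDITIONS: NECESSITY

This section shows that Theorem 1 cannot be extended to any further case of (H).

We use the following limit theorem of Anderson (1963). The vectors $\{\sqrt n(\tilde\lambda_k-\zeta_j)\}_{k\in\Omega_j}$, $j=1,\ldots,J$, converge jointly in distribution to the ordered eigenvalues of $\zeta_jG_j$. Here the $G_j$ are independent symmetric $m_j\times m_j$ matrices with independent entries, $N(0,2)$ on the diagonal and $N(0,1)$ above it. Each $G_j$ has a positive density on the symmetric matrices and a normally distributed trace. This gives two facts.

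**(A1)** If $k$ and $k+1$ lie in one block, then $\sqrt n(\tilde\lambda_k-\tilde\lambda_{k+1})$ converges in distribution to an almost surely positive variable with unbounded support.

**(A2)** If $J>1$, the jumps of $\mu$, centered at $\zeta_j-\zeta_{j+1}$ and multiplied by $\sqrt n$, converge jointly to a nondegenerate normal vector.

### 3.1 A counterexample to the printed statement

**Lemma 1.** *Every local minimizer $x$ of $F$ satisfies $\max_k|x_k-\tilde\lambda_k|\le a$. If no gap $\tilde\lambda_k-\tilde\lambda_{k+1}$ lies in $[b-2a,b+2a]$, then $F$ has exactly one local minimizer.*

*Proof.* Suppose $\tilde\lambda_k-x_k>a$, and let $i$ be the first index with $x_i=x_k$. Then $\tilde\lambda_i-x_i>a$. Raising $x_i$ by a small $t>0$ keeps $x$ in $C$ and changes $F$ by at most $t^2-2t(\tilde\lambda_i-x_i)+2at<0$, a contradiction. If $x_k-\tilde\lambda_k>a$, then $x_k>0$, and we lower the last coordinate equal to $x_k$ instead.

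All local minimizers thus lie in the convex set $\{x\in C:\max_k|x_k-\tilde\lambda_k|\le a\}$. Under the gap condition, each $|x_k-x_{k+1}|$ stays on one side of $b$ throughout this set. So $F$ is strictly convex there, which gives uniqueness. □

The same proof works with $\mathbb R^p$ in place of $C$. If $k$ and $k+1$ lie in one block, then $\mu_k=\mu_{k+1}$, and the lemma yields

$$P(\hat\lambda=\mu)\le P(\tilde\lambda_k-\tilde\lambda_{k+1}\le2a).\tag{4}$$

Now let $\Sigma$ have a repeated eigenvalue, for instance $\Sigma=\operatorname{diag}(2,1,1)$, and hold $\tau_1,\tau_2>0$ fixed. Both $a$ and $b$ are then of order $1/n$. By (A1) and the consistency of $\tilde\lambda$, all gaps of $\tilde\lambda$ exceed $b+2a$ with probability tending to one. Lemma 1 shows that (H) holds, yet (4) gives

$$P(\hat\lambda=\hat\lambda^{(\mathrm{ml})})\to0.$$

The published proof fails where it asserts, in our notation, that $n(r_1+\cdots+r_k)\to0$ for every $k$. For a block $\{k,k+1\}$ this quantity is $n(\tilde\lambda_k-\tilde\lambda_{k+1})/2$, which has order $\sqrt n$.

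### 3.2 A converse to Theorem 1

**Theorem 2.** *Let $p$ be fixed and assume (H).*

*(a) If $P(\hat\lambda=\hat\lambda^{(\mathrm{ml})})\to1$, then (i) and (ii) hold.*

*(b) If $J<p$, then (i) implies (ii).*

*Proof.* If (i) fails, then $J<p$ and $\sqrt n\,a$ is bounded along a subsequence. By (4) and (A1), $P(\hat\lambda=\mu)$ does not tend to one.

For the rest of the proof suppose that (ii) fails. Then $J>1$, and for some $M>0$ we have $0<\gamma-b\le M/\sqrt n$ along a subsequence, to which we restrict $n$. Choose $k$ with $\lambda_k-\lambda_{k+1}=\gamma$ and put $g=\mu_k-\mu_{k+1}$. Let $\omega_k$ be the vector of $k$ ones followed by zeros. Since $k$ ends a block, $r'\omega_k=0$. For $0\le t\le g$ the point $\mu-t\omega_k$ lies in $C$, and

$$F(\mu-t\omega_k)-F(\mu)=kt^2-a\{\min(g,b)-\min(g-t,b)\}.\tag{5}$$

By (A2), the event $0<g<\gamma-M/\sqrt n$ has positive limiting probability. On it $g<b$, so (5) equals $kt^2-at$, which is negative for small $t>0$. Then $\mu$ is not a local minimizer and $\hat\lambda\ne\mu$. This proves (a).

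For (b), suppose also that $J<p$ and $\sqrt n\,a\to\infty$. Consider the event that $2\|r\|_1\le a$ and each jump of $\mu$ exceeds its population value by an amount in $(0,1/\sqrt n)$. The first requirement has probability tending to one, so by (A2) the event has positive limiting probability. It implies (3), and hence that $\mu$ is a local minimizer.

On the same event $b<g<b+s$, where $s=(M+1)/\sqrt n$. For large $n$ we may take $t=2s$ in (5), whose value is then at most $4ps^2-as<0$. So $\mu$ is not a global minimizer, and $F$ has at least two local minimizers. This contradicts (H). □

## 4. CONCLUDING REMARKS

For Gaussian data in fixed dimension and under (H), the oracle property of *Cover* holds if and only if (i) and (ii) hold. When $\Sigma$ has a repeated eigenvalue, the exact correction to the published theorem is a single change: the condition $\tau_1/\tau_2>0$ becomes $\tau_1/(\tau_2\sqrt n)\to\infty$. When all eigenvalues are simple, only (ii) is needed, and it holds whenever $\tau_2/n$ stays bounded away from $\gamma$.

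All the hypotheses can be met without knowing $\Sigma$. Take $\tau_1=n^{3/2}$ and $\tau_2=n^{5/6}$, so that $a=n^{-1/3}$ and $b=n^{-1/6}$. The gaps of $\tilde\lambda$ are $O_P(n^{-1/2})$ within blocks and have positive limits between blocks, so they avoid $[b-2a,b+2a]$ with probability tending to one. Lemma 1 then gives (H), and Theorem 1 applies to every fixed positive-definite $\Sigma$.
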